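\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Hb}{\mathbf{H}}
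\newcommand{\Ib}{\mathbf{I}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bSigma}{\bm{\Sigma}}

\title{Sharp Scaling Thresholds in the Generalized Neural Tangent Kernel Analysis of Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent with weight decay trains an infinitely wide two-layer network at a linear rate, down to a loss floor, once the output scale $\alpha$ is large. The known condition is $\alpha\gtrsim\sqrt{d+\lambda d^2}\,\lambda_0^{-4}$, where $d$ is the input dimension, $\lambda$ is the level of noise and weight decay, and $\lambda_0^2$ is the smallest normalized eigenvalue of the \textit{neural tangent kernel} (NTK). We show that $\alpha\gtrsim\lambda_0^{-2}$ suffices for all $d$ and $\lambda$, and that $\alpha\gtrsim\lambda_0^{-5/2}$ gives a floor of optimal order. We then identify a second threshold, set by the kernel of the output layer. Above it, the dynamics converges to the global minimizer itself at the dimension-free rate $(2-o(1))\lambda$, even if the NTK is singular. Both thresholds are optimal up to logarithmic factors: below either of them, the corresponding convergence can take exponentially long.
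\end{abstract}

\section{Introduction}

Gradient methods routinely fit neural networks in spite of the nonconvexity of the training loss. For wide networks, an influential explanation is that training resembles regression with the neural tangent kernel \citep{jacot2018,du2019,chizat2019}. The usual proofs keep every weight near its initial value, which is impossible over long times in the presence of gradient noise and weight decay.

\citet{chen2020} removed this obstacle for two-layer networks by tracking the distribution of the weights. They proved that for a large output scale $\alpha$, the loss decreases linearly to a floor and the distribution stays close to its Gaussian initialization. Their theorem leaves several things open. The required scale is at least of order $\sqrt{d+\lambda d^2}\,\lambda_0^{-4}$, so it grows with the dimension and the noise, and is at least quadratic in the sample size. No lower bound accompanies it. It also does not say how fast the dynamics approaches the minimizer of the regularized objective, although that minimizer is the subject of their generalization bound. This leads to the question:
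\begin{center}
\emph{How large must the output scale be for noisy gradient descent to fit the data quickly,\\ and how large for it to find the global minimizer quickly?}
\end{center}
We answer both parts up to logarithmic factors, under the assumptions of \citet{chen2020}. The two answers involve different kernels. Our contributions are the following.
\begin{itemize}
\item We prove linear convergence at the same rate as \citet{chen2020} under the condition $\alpha\gtrsim\lambda_0^{-2}$, for every dimension and noise level. Their KL-divergence bound improves from $(d+\lambda d^2)\alpha^{-2}\lambda_0^{-4}$ to $\alpha^{-2}\lambda_0^{-3}$. For $\alpha\gtrsim\lambda_0^{-5/2}$, their loss floor improves from $d^2\lambda^2\alpha^{-2}\lambda_0^{-4}$ to $\lambda^2\alpha^{-4}\lambda_0^{-6}$. Both new orders are attained.
\item We prove convergence to the global minimizer at rate $(2-o(1))\lambda$, with no floor. Up to a logarithmic factor, the condition is $\alpha^2\mu_0^2+\lambda\gtrsim B^2$. Here $\mu_0^2$ is the smallest normalized eigenvalue of the output-layer kernel, and $B$ is a regularized norm of the labels for that kernel. Noise therefore relaxes the condition, and $\mu_0=0$ is allowed.
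\item We construct problems with one or two data points on which each kind of convergence is exponentially slow below its threshold.
\end{itemize}

\noindent\textbf{Notation} The Euclidean norm is $|\cdot|$. On $\RR^n$ we also use $\la\ab,\bb\ra_S=\ab^\top\bb/n$ and its norm $\|\cdot\|_S$. For a distribution $p$, the $L^2(p)$ norm is $\|\cdot\|_p$. The $2$-Wasserstein distance is $\cW_2$ and the Kullback--Leibler divergence is $\KL$. The letters $c,C$ stand for positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. In informal comparisons we also treat the smoothness bound $G$ as a constant.

\section{Related Work}

The closest work is \citet{chen2020}, whose model and assumptions we adopt. Without noise and weight decay, the role of the output scale was identified by \citet{chizat2019}; see also \citet{mei2019}. In that case a condition of order $\lambda_0^{-2}$ is familiar from the path-length argument of \citet{oymak2019}, and \citet{boix2023} found the tight condition for the NTK approximation on a finite horizon. For Langevin training, \citet{tsipory2026} recently proved linear convergence of the expected loss to a floor. They cover finite width and deep networks, which we do not. In the present normalization, however, their inverse temperature is of order $m/\lambda$ at width $m$, and their width condition requires $\lambda\gtrsim\mu_0^{-2}\gtrsim n$. Our results allow arbitrarily small $\lambda$ and also give convergence to the minimizer.

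Convergence to the minimizer is the subject of the literature on mean-field Langevin dynamics \citep{mei2018,hu2021}. \citet{nitanda2022} and \citet{chizat2022} obtained a linear rate from a uniform log-Sobolev inequality, and \citet{zhang2022} treated unbounded output weights with super-quadratic regularizers. In our model the perturbation bound on the log-Sobolev constant gives a rate of order $\lambda\exp(-C\alpha^2/\lambda^2)$, which is exponentially small unless $\lambda\gtrsim\alpha$. \citet{wang2026} showed that the local rate is governed by the Poincar\'e constant of the minimizer, for initializations in a small $\chi^2$-neighborhood of it. Our bound holds from the Gaussian initialization with an explicit prefactor. The minimizer of the entropy-regularized objective was studied in the lazy regime by \citet{tzen2020}, and \citet{takakura2024} analyzed mean-field training through the kernel induced by the first layer. The picture of a fast NTK phase followed by a slow drift toward the output-layer (NNGP) kernel is due to \citet{avidan2023}, who derived it by path-integral methods.

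\section{Problem Setting and Preliminaries}

A neuron has parameters $\zb=(\btheta,u)\in\RR^d\times\RR$. A distribution $p$ of neurons and a scale $\alpha>0$ define the network
\[
f(p,\xb)=\alpha\,\EE_p[u\,h(\btheta,\xb)].
\]
Given data $(\xb_i,y_i)_{i\le n}$, let $\rb(p)=(f(p,\xb_i)-y_i)_{i\le n}$ be the residual vector. With $p_0=N(0,\Ib_{d+1})$ and $\lambda\ge0$, the loss, regularizer and objective are
\[
L(p)=\|\rb(p)\|_S^2,\qquad D(p)=\KL(p\|p_0),\qquad Q(p)=L(p)+\lambda D(p).
\]
For $\ab\in\RR^n$ put
\[
h_\ab(\btheta)=\frac1n\sum_{i=1}^na_ih(\btheta,\xb_i),\qquad V_\ab(\zb)=u\,h_\ab(\btheta),
\qquad\text{so that}\quad \alpha\,\EE_p[V_\ab]=\la\ab,\rb(p)+\yb\ra_S .
\]
At infinite width and in continuous time, noisy gradient descent with weight decay is
\begin{equation}\label{eq:sde}
d\zb_t=-2\alpha\nabla V_{\rb_t}(\zb_t)\,dt-\lambda\zb_t\,dt+\sqrt{2\lambda}\,d\mathbf{W}_t,\qquad \zb_0\sim p_0,
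\end{equation}
where $\mathbf W$ is a Brownian motion, $p_t$ is the law of $\zb_t$, and $\rb_t=\rb(p_t)$. The Fokker--Planck equation of \eqref{eq:sde} is the PDE studied by \citet{chen2020}. We abbreviate $L(p_t),D(p_t),Q(p_t)$ to $L_t,D_t,Q_t$. We assume $\yb\ne0$, since otherwise $p_t=p_0$ for all $t$.

The NTK Gram matrix is $\Hb=\Hb_1+\Hb_2$, where
\[
(\Hb_1)_{ij}=\EE_{p_0}[u^2\nabla_{\btheta} h(\btheta,\xb_i)\cdot\nabla_{\btheta} h(\btheta,\xb_j)],\qquad (\Hb_2)_{ij}=K_2(\xb_i,\xb_j),
\]
and $K_2(\xb,\xb')=\EE_{p_0}[h(\btheta,\xb)h(\btheta,\xb')]$ is the output-layer kernel. We set
\[
\lambda_0^2=\frac{\lambda_{\min}(\Hb)}n=\min_{\|\ab\|_S=1}\|\nabla V_\ab\|_{p_0}^2,\qquad
\mu_0^2=\frac{\lambda_{\min}(\Hb_2)}n=\min_{\|\ab\|_S=1}\|h_\ab\|_{p_0}^2 .
\]
In particular $\mu_0\le\lambda_0$. Two properties of the Gaussian will be used repeatedly:
\begin{equation}\label{eq:gauss}
\cW_2(p,p_0)\le\sqrt{2D(p)},\qquad |\EE_p[u\,\psi(\btheta)]|\le\sqrt{2D(p)}\,\|\psi\|_p .
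\end{equation}
The first is the inequality of \citet{talagrand1996}. Applying it to the conditional law of $u$ given $\btheta$, and using the chain rule for $\KL$, gives $\|\EE_p[u\,|\,\btheta]\|_p^2\le2D(p)$. The second then follows by Cauchy--Schwarz.

\section{Main Results}

All results use the following two assumptions of \citet{chen2020}.

\begin{assumption}\label{as:data}
For every $i\le n$, $|\xb_i|\le1$ and $|y_i|\le1$.
\end{assumption}

\begin{assumption}\label{as:act}
We have $h(\btheta,\xb)=\tilde h(\btheta^\top\xb)$, where $\tilde h$ is three times differentiable and the functions $\tilde h$, $\tilde h'$, $\tilde h''$, $\tilde h'''$ and $(z\tilde h'(z))'$ are bounded by $G$ in absolute value.
\end{assumption}

The sigmoid and $\tanh$ are examples. Under these assumptions $h_\ab$, its gradient and its Hessian are bounded in norm by $G\|\ab\|_S$. Hence $\lambda_0\le\sqrt2\,G$ and $\Hb_2/n\preceq G^2\Ib$.

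\subsection{Optimization Guarantees}

The first theorem also uses the remaining assumption of \citet{chen2020}.

\begin{assumption}\label{as:ntk}
The NTK Gram matrix is nonsingular, that is, $\lambda_0>0$.
\end{assumption}

\begin{theorem}\label{thm:fit}
Let Assumptions~\ref{as:data}--\ref{as:ntk} hold, let $\lambda\ge0$ be arbitrary, and put $M=G\alpha^{-2}\lambda_0^{-3}$. If $\alpha\ge100\,G\lambda_0^{-2}$, then for all $t\ge0$,
\begin{equation}\label{eq:fit1}
L(p_t)\le\max\big\{e^{-2\alpha^2\lambda_0^2t},\,36\lambda M\big\},\qquad \KL(p_t\|p_0)\le36M .
\end{equation}
If $\alpha\ge425\,G^{3/2}\lambda_0^{-5/2}$, then in addition
\begin{equation}\label{eq:fit2}
L(p_t)\le\max\big\{e^{-2\alpha^2\lambda_0^2t},\,(42\lambda M)^2\big\}.
\end{equation}
\end{theorem}

The table compares this with the main theorem of \citet{chen2020}, omitting constants. The rate $2\alpha^2\lambda_0^2$ is the same in every row.
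\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
& required $\alpha$ & loss floor & $\KL(p_t\|p_0)$\\ \hline
\citet{chen2020} & $\sqrt{d+\lambda d^2}\,\lambda_0^{-4}$ & $d^2\lambda^2\alpha^{-2}\lambda_0^{-4}$ & $(d+\lambda d^2)\alpha^{-2}\lambda_0^{-4}$\\
Bound \eqref{eq:fit2} & $\lambda_0^{-5/2}$ & $\lambda^2\alpha^{-4}\lambda_0^{-6}$ & $\alpha^{-2}\lambda_0^{-3}$\\
Bound \eqref{eq:fit1} & $\lambda_0^{-2}$ & $\lambda\alpha^{-2}\lambda_0^{-3}$ & $\alpha^{-2}\lambda_0^{-3}$\\ \hline
\end{tabular}
\end{center}
The second row improves every entry of the first. When $\lambda_{\min}(\Hb)\asymp1$, the third row lowers the required scale from $n^2\sqrt{d+\lambda d^2}$ to $n$.

\subsection{Convergence to the Global Minimizer}

Now let $\lambda>0$. Then $Q$ has a unique minimizer $p^*$, and by Lemma~\ref{lem:gibbs} below,
\begin{equation}\label{eq:gap}
Q(p)-Q(p^*)=\|\rb(p)-\rb(p^*)\|_S^2+\lambda\KL(p\|p^*).
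\end{equation}
Thus the objective gap controls both the outputs and the distribution. Define
\[
\rho=\frac{\lambda}{2\alpha^2},\qquad \mu^2=\mu_0^2+\rho,\qquad B^2=\yb^\top(\Hb_2+n\rho\Ib)^{-1}\yb,\qquad
\varepsilon=\frac{GB}{\alpha\mu}=\frac{GB}{\sqrt{\alpha^2\mu_0^2+\lambda/2}} .
\]
Let $\hat f(\xb)=\sum_iK_2(\xb,\xb_i)\,[(\Hb_2+n\rho\Ib)^{-1}\yb]_i$ be the ridge regression estimator for the kernel $K_2$.

\begin{theorem}\label{thm:min}
There is an absolute constant $c_0>0$ with the following property. Let Assumptions~\ref{as:data} and~\ref{as:act} hold, let $\lambda>0$, and suppose that
\begin{equation}\label{eq:cond}
\varepsilon\log(e+G/\mu)\le c_0 .
\end{equation}
Then for all $t>0$ we have $\cW_2(p_t,p_0)\le3B/\alpha$, $\;Q(p_t)\le2(\lambda+1/t)B^2/\alpha^2$, and
\begin{equation}\label{eq:rate}
Q(p_t)-Q(p^*)\le\frac{30B^2}{\alpha^2}\max\Big\{\lambda,\frac1t\Big\}\,e^{-2(1-24\varepsilon)\lambda t}.
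\end{equation}
The limit satisfies $L(p^*)\le\lambda^2B^2\alpha^{-4}\mu^{-2}$ and $\sup_\xb|f(p^*,\xb)-\hat f(\xb)|\le12\,GB\varepsilon^2$.
\end{theorem}

In the absence of data, noise and weight decay contract the KL-divergence at rate $2\lambda$. By \eqref{eq:rate}, the nonconvex loss costs only a factor $1-24\varepsilon$ in this rate. The last assertion shows that the trained network performs ridge regression with $K_2$, rather than with the full NTK.

Assumption~\ref{as:ntk} is not needed here. For instance, suppose that $y_i=\EE_{p_{\rm true}}[uh(\btheta,\xb_i)]$ with $\chi=\|p_{\rm true}/p_0-1\|_{p_0}<\infty$, which is the setting of the generalization bound of \citet{chen2020}. Then $\la\ab,\yb\ra_S\le\chi\|h_\ab\|_{p_0}$ for every $\ab$, so $B\le\chi$. With $\alpha=\sqrt{n\lambda}$, condition \eqref{eq:cond} holds for arbitrary inputs once $\lambda\ge CG^2\chi^2\log^2(e+G\sqrt n)$. Their proof uses $p^*$ only through the inequality $Q(p^*)\le\lambda\chi^2/\alpha^2$, and $p_t$ satisfies this within a factor of $4$ for all $t\ge1/\lambda$.

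For worst-case labels the two theorems combine as follows.

\begin{corollary}\label{cor:smooth}
Let Assumptions~\ref{as:data}--\ref{as:ntk} hold. If $\alpha\ge CG\mu_0^{-2}\log(e+G/\mu_0)$, then all conclusions of Theorems~\ref{thm:fit} and~\ref{thm:min} hold for every $\lambda>0$. If the first $k\ge3$ derivatives of $\tilde h$ are bounded, then $\mu_0\ge c_k\lambda_0^{k/(k-1)}$, where $c_k>0$ depends only on $k$, $G$ and $\sup|\tilde h^{(k)}|$. For the sigmoid and $\tanh$, the condition $\alpha\ge C\lambda_0^{-2}\log^3(e+1/\lambda_0)$ is enough.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $G,c,C>0$ for which the following hold. Every problem below has $d=1$ and satisfies Assumptions~\ref{as:data}--\ref{as:ntk}.
\begin{enumerate}
\item[(a)] There are problems with $n=2$ and arbitrarily small $\lambda_0$ such that, whenever
$N:=\big(\alpha\lambda_0^2\sqrt{\log(1/\lambda_0)}\big)^{-1}\ge C$, for all sufficiently small $\lambda\ge0$,
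\[
L(p_t)\ge1/8\qquad\text{for all }t\le\alpha^{-2}\lambda_0^{-2}\exp(cN^2).
\]
\item[(b)] There are problems with $n=1$ and arbitrarily small $\lambda_0$ such that, for all $\alpha,\lambda>0$, we have $\lim_{t\to\infty}L(p_t)\ge c\min\{1,\lambda M\}^2$, and $\KL(p\|p_0)\ge cM$ whenever $L(p)\le1/4$.
\item[(c)] Let $k\ge C$, $y\in(0,1]$, $0<\alpha\le cyk^6/\sqrt{\log k}$ and $0<\lambda\le2\alpha^2k^{-6}$. There is a problem with $n=1$ and label $y$ for which $\mu\asymp\mu_0\asymp k^{-3}$, $\lambda_0\asymp k^{-2}$, $\varepsilon\asymp yk^6/\alpha$, and
\[
Q(p_t)-Q(p^*)\ge c\lambda B^2/\alpha^2\qquad\text{for all }t\le\lambda^{-1}\exp(c\varepsilon^2).
\]
\end{enumerate}
\end{theorem}

By (a), the condition $\alpha\gtrsim\lambda_0^{-2}$ is necessary up to a factor $\sqrt{\log(1/\lambda_0)}$ for convergence at the NTK rate to any floor that vanishes with $\lambda$. By (b), the KL bound in \eqref{eq:fit1} and the floor in \eqref{eq:fit2} have the right order. By (c), condition \eqref{eq:cond} is necessary up to a factor $\log^{3/2}(1/\mu)$. Taking $y=1$ in (c) and $k=3$ in Corollary~\ref{cor:smooth} also shows that the two thresholds differ. Over the class of Assumption~\ref{as:act}, and up to logarithms, fast fitting begins at $\alpha\asymp\lambda_0^{-2}$, while fast convergence to $p^*$ begins at $\alpha\asymp\lambda_0^{-3}$.

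\section{Proof of the Main Results}\label{sec:proof}

This section derives Theorems~\ref{thm:fit} and~\ref{thm:min} from a sequence of lemmas, which are proved in Appendix~\ref{app:lemmas}. Corollary~\ref{cor:smooth} and Theorem~\ref{thm:lower} are proved in Appendices~\ref{app:cor} and~\ref{app:lower}.

Let $\Delta_0=\Delta-\zb\cdot\nabla$ be the Ornstein--Uhlenbeck generator, and set
\[
A_t=2\alpha\|\nabla V_{\rb_t}\|_{p_t},\qquad X_t=2\alpha\EE_{p_t}[\Delta_0V_{\rb_t}],\qquad
\gb_t=2\alpha\nabla V_{\rb_t}+\lambda\nabla\log\frac{p_t}{p_0},\qquad v_t=\|\gb_t\|_{p_t}.
\]
The first lemma collects standard facts. The relations \eqref{eq:ode} also appear in \citet{chen2020}.

\begin{lemma}\label{lem:calc}
Under Assumptions~\ref{as:data} and~\ref{as:act}, equation \eqref{eq:sde} has a unique solution. Its moments are locally bounded in time, $\zb_t$ depends continuously in $L^2$ on $\lambda\ge0$ locally uniformly in $t$, and $\cW_2(p_t,p_0)\le\int_0^tA_s\,ds$. If $\lambda>0$, then $L_t,D_t,Q_t$ are locally absolutely continuous and, for almost every $t$,
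\begin{equation}\label{eq:ode}
L_t'=-A_t^2+\lambda X_t,\qquad D_t'\le X_t,\qquad Q_t'=-v_t^2 .
\end{equation}
If moreover $D(q)<\infty$, then $w_t=\cW_2(p_t,q)$ is locally absolutely continuous and, for almost every $t$ and an optimal coupling $(\zb,\zb')$ of $p_t$ and $q$,
\begin{equation}\label{eq:w}
\tfrac12(w_t^2)'\le2\alpha\EE[\nabla V_{\rb_t}(\zb)\cdot(\zb'-\zb)]+\lambda\big(D(q)-D_t-\tfrac12w_t^2\big).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:fit}}

As in \citet{chen2020}, we control an initial phase by differential inequalities and later times by the monotonicity of $Q_t$. We end the initial phase at a time determined by the trajectory, and for \eqref{eq:fit1} we need the kernel to be stable only until then. Assumptions~\ref{as:data}--\ref{as:ntk} are in force in this subsection. Put
\[
R=\frac{\lambda_0}{50G},\qquad\kappa=4\sqrt{G/\lambda_0}.
\]

\noindent\textbf{Step 1: Dimension-free estimates near $p_0$.} The second estimate below measures the effect of noise and weight decay against the gradient $\nabla V_\ab$, instead of against $\ab$.

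\begin{lemma}\label{lem:land}
If $\cW_2(p,p_0)\le R$, then for all $\ab\in\RR^n$,
\[
\|\nabla V_\ab\|_p\ge0.9\lambda_0\|\ab\|_S,\qquad |\EE_p[\Delta_0V_\ab]|\le\kappa\sqrt{D(p)}\,\|\nabla V_\ab\|_p .
\]
\end{lemma}

Let $t^*=\inf\{t:\cW_2(p_t,p_0)>R\}$. For $t\le t^*$ the lemma gives
\begin{equation}\label{eq:AX}
A_t\ge\alpha\lambda_0\sqrt{3L_t},\qquad |X_t|\le\kappa A_t\sqrt{D_t}.
\end{equation}
Together with \eqref{eq:ode}, this shows for almost every $t\le t^*$ that
\begin{equation}\label{eq:descent}
A_t\ge3\lambda\kappa\sqrt{D_t}\quad\Longrightarrow\quad L_t'\le-\tfrac23A_t^2\le-2\alpha^2\lambda_0^2L_t .
\end{equation}

\noindent\textbf{Step 2: The phase in which the loss gradient dominates.} Let $t_1=\inf\{t:A_t\le3\lambda\kappa\sqrt{D_t}\}$. Up to this time, a path-length argument in the manner of \citet{oymak2019} works despite the noise.

\begin{lemma}\label{lem:phase}
Let $\alpha,\lambda>0$. For $t\le\min\{t_1,t^*\}$,
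\[
\cW_2(p_t,p_0)\le\frac{\sqrt3\,\|\yb\|_S}{\alpha\lambda_0},\qquad D_t\le12M\|\yb\|_S^2 .
\]
If $t_1$ is finite and $t_1\le t^*$, then $Q_{t_1}\le36\lambda M\|\yb\|_S^2$.
\end{lemma}

\noindent\textbf{Step 3: Extension to all times.}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
We may take $\lambda>0$. The case $\lambda=0$ then follows from the continuity in Lemma~\ref{lem:calc} and the lower semicontinuity of $D$.

If $\alpha\ge100G\lambda_0^{-2}$, then $\sqrt3/(\alpha\lambda_0)<R$. Since $\|\yb\|_S\le1$, Lemma~\ref{lem:phase} and continuity give $t_1\le t^*$. For $t\le t_1$, the bounds \eqref{eq:fit1} follow from \eqref{eq:descent} and Lemma~\ref{lem:phase}. For $t>t_1$ they follow from $L_t+\lambda D_t\le Q_{t_1}\le36\lambda M$.

The condition $\alpha\ge425G^{3/2}\lambda_0^{-5/2}$ implies the previous one, because $\lambda_0\le\sqrt2G$. By \eqref{eq:gauss} it gives $\cW_2(p_t,p_0)\le\sqrt{72M}\le R$ for all $t$, so $t^*=\infty$. Whenever $L_t\ge(42\lambda M)^2$, we get from \eqref{eq:AX}
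\[
A_t^2\ge3\cdot42^2\,\frac G{\lambda_0}\lambda^2M\ge9\cdot16\cdot36\,\frac G{\lambda_0}\lambda^2M\ge9\lambda^2\kappa^2D_t .
\]
By \eqref{eq:descent}, $L_t'\le-2\alpha^2\lambda_0^2L_t$ at almost all such times. This proves \eqref{eq:fit2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}

The hypotheses of Theorem~\ref{thm:min} are in force in this subsection. Put
\[
\omega=B/\alpha,\qquad \ell=\log(e+G/\mu),\qquad \eta=40\,\varepsilon\sqrt{\log(e+1/\omega)} .
\]
We take $c_0\le1/250$, so that $\varepsilon=G\omega/\mu\le1/250$. Since $\log(e+1/\omega)\le\ell+\log(1/\varepsilon)$, we have $\eta^2\ell\le1600(c_0^2+c_0)$. Thus $\eta^2\ell$ can be made smaller than any given absolute constant, and in particular $\eta\le1/4$.

\noindent\textbf{Step 1: The speed of the flow controls the residual.} The network is linear in $u$. Testing $\gb_t$ against a shift of $u$ that depends only on $\btheta$ therefore turns the entropy term into a function of the residual.

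\begin{lemma}\label{lem:speed}
For almost every $t$ with $\cW_2(p_t,p_0)\le3\omega$, we have $\alpha\mu\|\rb_t\|_S\le v_t+\lambda\omega$.
\end{lemma}

\noindent\textbf{Step 2: The flow stays near a comparator.} Along Wasserstein geodesics, the loss fails to be convex only by an amount proportional to the residual. For noiseless gradient descent, comparator arguments based on weak convexity appear in \citet{richards2021}.

\begin{lemma}\label{lem:evi}
There is a distribution $q$ such that $w_t=\cW_2(p_t,q)$ satisfies $w_0\le\omega$ and, for almost every $t$ with $w_t\le2\omega$,
\[
\tfrac12(w_t^2)'\le\tfrac\lambda2(\omega^2-w_t^2)-Q_t+\eta\omega\alpha\mu\|\rb_t\|_S .
\]
\end{lemma}

The residual does not tend to zero, so the last term is not integrable in time. Using Step 1, we charge its excess to the decrease of $\log(Q_t+\lambda\omega^2)$. Lemma~\ref{lem:phase} keeps the total charge bounded as $\lambda\to0$.

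\begin{lemma}\label{lem:confine}
For all $t>0$, $\cW_2(p_t,p_0)\le3\omega$ and $Q_t\le2\omega^2(\lambda+1/t)$.
\end{lemma}

\noindent\textbf{Step 3: A log-Sobolev inequality for small residuals.} The next lemma is the proximal Gibbs argument of \citet{nitanda2022} and \citet{chizat2022}, with the constant computed for our model.

\begin{lemma}\label{lem:gibbs}
For all $\alpha,\lambda>0$, even without \eqref{eq:cond}, $Q$ has a unique minimizer $p^*$ and \eqref{eq:gap} holds. For almost every $t$ and every $\delta\ge2G\alpha\|\rb_t\|_S/\lambda$,
\[
v_t^2\ge2\lambda(1+\delta)^{-2}e^{-\delta^2/2}\big(Q_t-Q(p^*)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:limit}
We have $L(p^*)\le\lambda^2B^2\alpha^{-4}\mu^{-2}$ and $\sup_\xb|f(p^*,\xb)-\hat f(\xb)|\le12GB\varepsilon^2$.
\end{lemma}

It remains to combine the steps. At each time, either the flow moves fast, or the residual is small and Lemma~\ref{lem:gibbs} is nearly lossless.

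\begin{proof}[Proof of Theorem~\ref{thm:min}]
In view of Lemmas~\ref{lem:confine} and~\ref{lem:limit}, only \eqref{eq:rate} remains. Let $t\ge1/\lambda$, so that $Q_t\le4\lambda\omega^2$. If $v_t\ge3\lambda\omega$, then $v_t^2\ge2\lambda Q_t$. Otherwise Lemma~\ref{lem:speed} gives $\alpha\mu\|\rb_t\|_S\le4\lambda\omega$, and Lemma~\ref{lem:gibbs} applies with $\delta=8\varepsilon$. Since $(1+\delta)^{-2}e^{-\delta^2/2}\ge1-3\delta$, in both cases
\[
Q_t'=-v_t^2\le-2(1-24\varepsilon)\lambda\big(Q_t-Q(p^*)\big)
\]
almost everywhere. Integrating from $1/\lambda$ and using $4e^2\le30$ gives \eqref{eq:rate} for $t\ge1/\lambda$. For $t<1/\lambda$ it follows from $Q_t\le4\omega^2/t$, since the exponential factor is at least $e^{-2}$.
\end{proof}

\section{Conclusion}

Noisy gradient descent with weight decay has two thresholds in the output scale. The NTK determines when the data are fitted quickly. The output-layer kernel, together with the noise, determines when the global minimizer is reached quickly. Neither threshold depends on the input dimension.

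Some questions remain. Our results concern infinite width and continuous time. The lower bounds are worst-case over the activations of Assumption~\ref{as:act}, so a particular activation may allow a smaller scale, and they match the upper bounds only up to logarithms. Finally, for activations with just three bounded derivatives, we do not know whether the quadratic floor \eqref{eq:fit2} persists for $\lambda_0^{-2}\ll\alpha\ll\lambda_0^{-5/2}$.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:calc}}

Let $\bar\zb_t$ solve \eqref{eq:sde} without the loss term, with the same initial value and noise. Then $\bar\zb_t\sim p_0$ for all $t$. For a given continuous path $\rb_t$, the difference $\bdelta_t=\zb_t-\bar\zb_t$ solves the random ODE
\begin{equation}\label{eq:delta}
\bdelta_t'=-\lambda\bdelta_t-2\alpha\nabla V_{\rb_t}(\bar\zb_t+\bdelta_t),\qquad\bdelta_0=0 .
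\end{equation}
Its $u$-component is at most $2\alpha G\int_0^t\|\rb_s\|_Sds$ in absolute value. So on a bounded time interval, and for bounded paths $\rb$, the right side is Lipschitz in $(\bdelta,\bar\zb,\rb)$ along solutions, with a constant of order $1+\sup_s|\bar u_s|$. This random variable has all exponential moments.

By Gr\"onwall's inequality, changing the input path from $\rb$ to $\tilde\rb$ changes the resulting residual at time $t$ by at most a constant times $\int_0^t\|\rb_s-\tilde\rb_s\|_Sds$. The resulting residual has norm at most $1+\alpha G(1+2\alpha G\int_0^t\|\rb_s\|_Sds)$, so Picard iterates stay bounded and converge. This gives existence and uniqueness. The same estimates give the moment bounds and the continuity in $\lambda$. Solving \eqref{eq:delta} by variation of constants and taking $L^2$ norms gives $\cW_2(p_t,p_0)\le\int_0^tA_sds$. It\^o's formula for $\EE[V_\ab(\zb_t)]$ gives $L_t'=-A_t^2+\lambda X_t$.

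Let $\lambda>0$ and $\mathbf s_t=\nabla\log(p_t/p_0)$. A solution of a Fokker--Planck equation with constant nondegenerate diffusion, square-integrable drift, locally bounded second moments and finite initial entropy has locally integrable Fisher information \citep[Theorem~7.4.1]{bogachev2015}. Hence $\|\mathbf s_t\|_{p_t}^2$ and $v_t^2$ are locally integrable. For almost every $t$, integration by parts gives
\begin{equation}\label{eq:ibp}
\EE_{p_t}[\mathbf s_t\cdot\Fb]=\EE_{p_t}[\zb\cdot\Fb-\nabla\cdot\Fb]
\end{equation}
for all $C^1$ fields $\Fb$ such that $\Fb$ and $\nabla\cdot\Fb$ grow at most polynomially.

The Fokker--Planck equation is $\partial_tp_t=\nabla\cdot(p_t\gb_t)$, so $p_t$ is absolutely continuous in $\cW_2$ with velocity $-\gb_t$. The functional $D$ is $1$-convex along Wasserstein geodesics and has subgradient $\mathbf s_t$ at $p_t$. By \citet[Theorems~8.3.1, 8.4.7 and~10.4.9, and Section~10.1]{ambrosio2008}, $D_t$ and $w_t$ are locally absolutely continuous and, almost everywhere,
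\[
D_t'=-\EE_{p_t}[\mathbf s_t\cdot\gb_t],\qquad \tfrac12(w_t^2)'=\EE[\gb_t(\zb)\cdot(\zb'-\zb)],
\]
\[
\EE[\mathbf s_t(\zb)\cdot(\zb'-\zb)]\le D(q)-D_t-\tfrac12w_t^2 .
\]
The last two relations give \eqref{eq:w}. By \eqref{eq:ibp}, $2\alpha\EE_{p_t}[\mathbf s_t\cdot\nabla V_{\rb_t}]=-X_t$. Therefore $D_t'=X_t-\lambda\|\mathbf s_t\|_{p_t}^2$ and $Q_t'=-A_t^2+2\lambda X_t-\lambda^2\|\mathbf s_t\|_{p_t}^2=-v_t^2$. \qed

\subsection{Proof of Lemma~\ref{lem:land}}

Normalize $\|\ab\|_S=1$ and write $\sigma=\|\nabla V_\ab\|_{p_0}\ge\lambda_0$. Let $(\zb,\bar\zb)$ be an optimal coupling of $p$ and $p_0$. Since $\nabla V_\ab=(u\nabla h_\ab,h_\ab)$,
\[
|\nabla V_\ab(\zb)-\nabla V_\ab(\bar\zb)|\le G(1+|\bar u|)\,|\zb-\bar\zb| .
\]
The event $\{|\bar u|\le3\}$ is independent of $\bar\btheta$, and both $\PP(|\bar u|\le3)$ and $\EE[\bar u^2\mathbf 1\{|\bar u|\le3\}]$ exceed $0.97>0.98^2$. Restricting to this event and applying the triangle inequality in $L^2$ gives
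\begin{equation}\label{eq:kernel}
\|\nabla V_\ab\|_p\ge0.98\,\sigma-4GR\ge0.9\,\sigma ,
\end{equation}
which proves the first claim.

For the second, $\Delta_0V_\ab=u\,\psi(\btheta)$, where
\[
\psi(\btheta)=\frac1n\sum_ia_i\big[|\xb_i|^2\tilde h''(\zeta_i)-\zeta_i\tilde h'(\zeta_i)-\tilde h(\zeta_i)\big],\qquad\zeta_i=\btheta^\top\xb_i .
\]
By Assumption~\ref{as:act}, $\psi$ is $3G$-Lipschitz and $\|\psi\|_{p_0}\le3G$. Gaussian integration by parts improves the latter bound:
\[
\|\psi\|_{p_0}^2=\EE_{p_0}[u\psi\,\Delta_0V_\ab]=-\EE_{p_0}[\nabla(u\psi)\cdot\nabla V_\ab]\le\sqrt{18}\,G\sigma\le\sqrt{18}\,\frac G{\lambda_0}\,\sigma^2 .
\]
Using $3GR\le0.06\sigma$ and $\lambda_0\le\sqrt2G$, we get $\|\psi\|_p\le\|\psi\|_{p_0}+3GR\le2.2\sqrt{G/\lambda_0}\,\sigma$. The claim now follows from \eqref{eq:gauss} and \eqref{eq:kernel}, because $2.2\sqrt2/0.9<4$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}

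For $t<\min\{t_1,t^*\}$ we have $A_t>0$ and hence $L_t>0$. By \eqref{eq:descent} and \eqref{eq:AX},
\[
(\sqrt{L_t})'\le-\frac{A_t^2}{3\sqrt{L_t}}\le-\frac{\alpha\lambda_0}{\sqrt3}A_t .
\]
Since $L_0=\|\yb\|_S^2$, this gives $\int_0^tA_sds\le\sqrt3\|\yb\|_S/(\alpha\lambda_0)$, and the Wasserstein bound follows from Lemma~\ref{lem:calc}. Next, $D_t'\le\kappa A_t\sqrt{D_t}$ implies $(\sqrt{D_t+\delta})'\le\kappa A_t/2$ for every $\delta>0$. Integrating and letting $\delta\to0$,
\[
D_t\le\frac{\kappa^2}4\cdot\frac{3\|\yb\|_S^2}{\alpha^2\lambda_0^2}=12M\|\yb\|_S^2 .
\]
Both bounds extend to the endpoint by continuity.

If $t_1\le t^*$ is finite, then $A_{t_1}\le3\lambda\kappa\sqrt{D_{t_1}}$ by continuity. With \eqref{eq:AX} and the last display this yields $\sqrt{L_{t_1}}\le24\lambda M\|\yb\|_S$. We also have $\sqrt{L_{t_1}}\le\|\yb\|_S$. Multiplying the two gives $L_{t_1}\le24\lambda M\|\yb\|_S^2$, and adding $\lambda D_{t_1}$ finishes the proof. \qed

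\subsection{Proof of Lemma~\ref{lem:speed}}

In the rest of this appendix we write
\[
\bSigma=\Hb_2/n+\rho\Ib,\qquad \bb_0=\bSigma^{-1}\yb,\qquad N_p(\ab)=\big(\|h_\ab\|_p^2+\rho\|\ab\|_S^2\big)^{1/2},\qquad N_0=N_{p_0}.
\]
Then $N_0(\ab)^2=\la\ab,\bSigma\ab\ra_S$, and so
\begin{equation}\label{eq:N}
N_0(\ab)\ge\mu\|\ab\|_S,\qquad N_0(\bb_0)=B,\qquad|\la\ab,\yb\ra_S|\le B\,N_0(\ab).
\end{equation}

Write $p=p_t$ and $\rb=\rb_t$, and assume $\rb\ne0$. Since $h_\rb$ is $G\|\rb\|_S$-Lipschitz,
\[
N_p(\rb)\ge N_0(\rb)-3G\omega\|\rb\|_S\ge(1-3\varepsilon)N_0(\rb)\ge0.9\,N_0(\rb).
\]
The field $\Fb(\zb)=(\mathbf 0,h_\rb(\btheta))$ is divergence-free. By \eqref{eq:ibp} and $\lambda/\alpha=2\alpha\rho$,
\[
\EE_p[\gb_t\cdot\Fb]=2\alpha\|h_\rb\|_p^2+\lambda\EE_p[V_\rb]=2\alpha N_p(\rb)^2+\frac\lambda\alpha\la\rb,\yb\ra_S .
\]
The left side is at most $v_tN_p(\rb)$, and the last term is at least $-\lambda\omega N_0(\rb)$. Dividing by $N_p(\rb)$ gives $1.8\,\alpha\mu\|\rb\|_S\le2\alpha N_p(\rb)\le v_t+\lambda\omega/0.9$, which implies the claim. \qed

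\subsection{Proof of Lemma~\ref{lem:evi}}

Let $q$ be the law of $(\bar\btheta,\bar u+h_{\bb_0}(\bar\btheta)/\alpha)$, where $(\bar\btheta,\bar u)\sim p_0$. By \eqref{eq:N}, the shift $h_{\bb_0}/\alpha$ is at most $\omega$ in $L^2(p_0)$ and at most $\varepsilon\le1$ uniformly. In particular $w_0\le\omega$. Moreover $\rb(q)=\Hb_2\bb_0/n-\yb=-\rho\bb_0$ and $D(q)=\|h_{\bb_0}\|_{p_0}^2/(2\alpha^2)$. Hence
\[
Q(q)=\rho N_0(\bb_0)^2=\lambda\omega^2/2 .
\]

Write $\rb=\rb_t$. Let $(\zb,\zb')$ be an optimal coupling of $p_t$ and $q$, and let $\bdelta=\zb'-\zb$. The Taylor remainder $\mathcal R=V_\rb(\zb')-V_\rb(\zb)-\nabla V_\rb(\zb)\cdot\bdelta$ equals
\[
u'\big[h_\rb(\btheta')-h_\rb(\btheta)-\nabla h_\rb(\btheta)\cdot(\btheta'-\btheta)\big]+(u'-u)\nabla h_\rb(\btheta)\cdot(\btheta'-\btheta).
\]
The bracket is at most $G\|\rb\|_S\min\{|\bdelta|^2,2|\bdelta|\}$ in absolute value. So for any $K>0$,
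\[
|\mathcal R|\le G\|\rb\|_S\big[(K+2)|\bdelta|^2+2(|u'|-K-1)_+|\bdelta|\big].
\]
Choose $K=2\sqrt{\log(e+1/\omega)}\ge2$. Then $\EE(|u'|-K-1)_+^2\le\EE(|\bar u|-K)_+^2\le e^{-K^2/2}\le\omega^2$. When $w_t\le2\omega$, Cauchy--Schwarz gives
\[
2\alpha\EE|\mathcal R|\le2\alpha G\|\rb\|_S(4K+12)\omega^2\le20K\alpha G\omega^2\|\rb\|_S=\eta\omega\alpha\mu\|\rb\|_S .
\]
Finally, $2\alpha\EE[V_\rb(\zb')-V_\rb(\zb)]=2\la\rb,\rb(q)-\rb\ra_S\le L(q)-L_t$. Substituting these two bounds and the value of $Q(q)$ into \eqref{eq:w} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:confine}}

Let $\tau=\inf\{t:w_t>2\omega\}$. For $t\le\tau$ we have $\cW_2(p_t,p_0)\le3\omega$, and Lemma~\ref{lem:evi} gives
\begin{equation}\label{eq:P}
(w_t^2)'\le\lambda(2\omega^2-w_t^2)-Q_t+2P_t,\qquad
P_t:=\Big(\eta\omega\alpha\mu\|\rb_t\|_S-\frac{Q_t+\lambda\omega^2}2\Big)_+ .
\end{equation}
We claim that $\int_0^\tau P_tdt\le\omega^2/2$.

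By Lemma~\ref{lem:speed}, the bound $\eta\le1/4$, and the inequality $x-b/4\le x^2/b$ for $b>0$,
\[
P_t\le\Big(\eta\omega v_t-\frac{Q_t+\lambda\omega^2}4\Big)_+\le\frac{\eta^2\omega^2v_t^2}{Q_t+\lambda\omega^2}=-\eta^2\omega^2\,\frac d{dt}\log(Q_t+\lambda\omega^2).
\]
Therefore, for any $s<\tau$,
\begin{equation}\label{eq:log}
\int_s^\tau P_tdt\le\eta^2\omega^2\log\Big(1+\frac{Q_s}{\lambda\omega^2}\Big).
\end{equation}
Since $\bSigma\preceq(G^2+\mu^2)\Ib$, we have $\|\yb\|_S^2\le(G^2+\mu^2)B^2$. We distinguish two cases.

\emph{Case 1: $\rho\ge\mu^2/2$.} Then $Q_0/(\lambda\omega^2)=\|\yb\|_S^2/(2\rho B^2)\le1+G^2/\mu^2$. So \eqref{eq:log} with $s=0$ gives $\int_0^\tau P_tdt\le C\eta^2\ell\omega^2$.

\emph{Case 2: $\rho<\mu^2/2$.} Then $\lambda_0^2\ge\mu_0^2>\mu^2/2$, so Assumption~\ref{as:ntk} holds. Also $3\omega=3\varepsilon\mu/G\le R$, so $\tau\le t^*$. Since $Q_t\ge\|\rb_t\|_S^2$, the quantity $P_t$ vanishes unless $\|\rb_t\|_S\le2\eta\omega\alpha\mu$. Before time $\min\{t_1,\tau\}$, \eqref{eq:descent} shows that $\|\rb_t\|_S$ decays exponentially at rate at least $\alpha^2\lambda_0^2\ge\alpha^2\mu^2/2$. Integrating from the first time at which $\|\rb_t\|_S\le2\eta\omega\alpha\mu$, we obtain
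\[
\int_0^{\min\{t_1,\tau\}}P_tdt\le\eta\omega\alpha\mu\cdot2\eta\omega\alpha\mu\cdot\frac2{\alpha^2\mu^2}=4\eta^2\omega^2 .
\]
If $t_1<\tau$, then Lemma~\ref{lem:phase} gives
\[
\frac{Q_{t_1}}{\lambda\omega^2}\le\frac{36G\|\yb\|_S^2}{\lambda_0^3B^2}\le C(1+G/\mu)^3,
\]
and we apply \eqref{eq:log} with $s=t_1$. Again $\int_0^\tau P_tdt\le C\eta^2\ell\omega^2$.

In both cases the claim follows once $c_0$ is small enough. Dropping $-Q_t$ from \eqref{eq:P} and applying Gr\"onwall's inequality to $w_t^2-2\omega^2$ gives $w_t^2\le3\omega^2$ for $t\le\tau$. By continuity $\tau=\infty$, which proves the Wasserstein bound. Since $Q_t$ is nonincreasing, integrating \eqref{eq:P} gives $tQ_t\le\int_0^tQ_sds\le2\omega^2+2\lambda\omega^2t$. \qed

\subsection{Proof of Lemma~\ref{lem:gibbs}}

For $\bbeta\in\RR^n$ let $\hat p_{\bbeta}\propto p_0e^{-V_{\bbeta}}$. Completing the square shows that its $\btheta$-marginal has density proportional to $e^{h_{\bbeta}^2/2}$ with respect to the Gaussian, and that $u\,|\,\btheta\sim N(-h_{\bbeta}(\btheta),1)$. For $p,p'$ with finite $D$, and $\bbeta=2\alpha\rb(p)/\lambda$, expanding the square loss gives
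\begin{equation}\label{eq:three}
Q(p')-Q(p)=\|\rb(p')-\rb(p)\|_S^2+\lambda\KL(p'\|\hat p_{\bbeta})-\lambda\KL(p\|\hat p_{\bbeta}).
\end{equation}
The function
\[
J(\bbeta)=\log\EE_{p_0}[e^{-V_{\bbeta}}]+\la\bbeta,\yb\ra_S/\alpha+\rho\|\bbeta\|_S^2/2
\]
is smooth and strongly convex. Let $\bbeta^*$ be its minimizer and put $p^*=\hat p_{\bbeta^*}$. The first-order condition reads $\rb(p^*)=\alpha\rho\bbeta^*$, that is, $\bbeta^*=2\alpha\rb(p^*)/\lambda$. So \eqref{eq:three} with $p=p^*$ is \eqref{eq:gap}, and $p^*$ is the unique minimizer.

Now take $p=p_t$ and $p'=p^*$ in \eqref{eq:three}. This gives $Q_t-Q(p^*)\le\lambda\KL(p_t\|\hat p_{\bbeta})$, where $\bbeta=2\alpha\rb_t/\lambda$. The function $h_{\bbeta}$ is bounded by $\delta$ and is $\delta$-Lipschitz.

Say that $\pi$ has log-Sobolev constant $\Gamma$ if $\KL(p\|\pi)\le\frac\Gamma2\|\nabla\log(p/\pi)\|_p^2$ for all $p$. We use four facts from \citet[Chapter~5]{bakry2014}. The standard Gaussian has $\Gamma=1$. Reweighting by $e^{\phi}$ multiplies $\Gamma$ by at most $e^{\sup\phi-\inf\phi}$. A product has the larger of the two constants. A $K$-Lipschitz map multiplies $\Gamma$ by at most $K^2$.

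The measure $\hat p_{\bbeta}$ is the image of the product of its $\btheta$-marginal and $N(0,1)$ under the map $(\btheta,u)\mapsto(\btheta,u-h_{\bbeta}(\btheta))$. Hence it has $\Gamma\le(1+\delta)^2e^{\delta^2/2}$. The lemma follows because $\gb_t=\lambda\nabla\log(p_t/\hat p_{\bbeta})$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

By Jensen's inequality, $\log\EE_{p_0}[e^{-V_{\bbeta}}]=\log\EE_{p_0}[e^{h_{\bbeta}^2/2}]\ge\|h_{\bbeta}\|_{p_0}^2/2$. Thus
\[
0=J(0)\ge J(\bbeta^*)\ge N_0(\bbeta^*)^2/2-\omega N_0(\bbeta^*).
\]
So $\bb=-\alpha\bbeta^*$ satisfies $N_0(\bb)\le2B$. Since $\rb(p^*)=-\rho\bb$, we get $L(p^*)\le4\rho^2B^2/\mu^2$, which is the first claim.

We also have $|h_{\bbeta^*}|\le2\varepsilon$. The $\btheta$-marginal of $p^*$ therefore has density $1+\phi$ with respect to the Gaussian, where $|\phi|\le e^{2\varepsilon^2}-1\le3\varepsilon^2$. In this notation,
\[
f(p^*,\xb)=\EE_{p_0}[(1+\phi)h_\bb\,h(\cdot,\xb)],\qquad\hat f(\xb)=\EE_{p_0}[h_{\bb_0}h(\cdot,\xb)].
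\]
The identity $\rb(p^*)=-\rho\bb$ becomes $[\bSigma(\bb_0-\bb)]_i=\EE_{p_0}[\phi h_\bb h(\cdot,\xb_i)]$. Pairing it with $\bb_0-\bb$ gives $N_0(\bb_0-\bb)\le\|\phi h_\bb\|_{p_0}\le6B\varepsilon^2$. Hence $|f(p^*,\xb)-\hat f(\xb)|\le G(\|h_{\bb-\bb_0}\|_{p_0}+\|\phi h_\bb\|_{p_0})\le12GB\varepsilon^2$. \qed

\section{Proof of Corollary~\ref{cor:smooth}}\label{app:cor}

Since $\mu\ge\mu_0$ and $B\le1/\mu$, the condition on $\alpha$ implies \eqref{eq:cond} when $C\ge1/c_0$. When $C\ge150$ it also implies $\alpha\ge100G\lambda_0^{-2}$ and $3B/\alpha\le R$. So \eqref{eq:fit1} holds, and $t^*=\infty$ by Theorem~\ref{thm:min}. These two facts are all that the proof of \eqref{eq:fit2} used.

To compare $\mu_0$ with $\lambda_0$, choose $\ab$ with $\|\ab\|_S=1$ and $\|h_\ab\|_{p_0}=\mu_0$. Let $e_j$ be the squared norm of the degree-$j$ Hermite component of $h_\ab$, and let $G_k=\sup|\tilde h^{(k)}|$. Then
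\[
\sum_je_j=\mu_0^2,\qquad\sum_j(j+1)e_j\ge\lambda_0^2,\qquad\sum_jj(j-1)\cdots(j-k+1)\,e_j=\EE_{p_0}\|\nabla^kh_\ab\|_F^2\le G_k^2 .
\]
Splitting the middle sum at an integer $j_0\ge2k$ gives
\[
\lambda_0^2\le j_0\mu_0^2+2G_k^2(2/j_0)^{k-1}.
\]
For fixed $k$, take $j_0$ to be a large multiple of $\lambda_0^{-2/(k-1)}$, rounded up. This gives $\mu_0\ge c_k\lambda_0^{k/(k-1)}$.

The sigmoid and $\tanh$ are bounded and analytic in a strip, so $G_k\le(C_1k)^k$ for all $k$, with an absolute constant $C_1\ge1$. With $j_0=\lceil8C_1^2k^2\rceil$, the last term above is at most $2C_1^2k^24^{1-k}$. This is below $\lambda_0^2/2$ for some $k\asymp\log(e+1/\lambda_0)$. Hence $\mu_0\gtrsim\lambda_0/\log(e+1/\lambda_0)$, and the last claim follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of Part (a)}

The label vector will have an even and an odd component. Fitting the even one sweeps almost all neurons out of the only region that can represent the odd one.

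\noindent\textbf{Step 1: The problem.} Fix smooth functions $\varphi,\psi$ on $\RR$ as follows. The function $\varphi$ is supported in $[-1,4]$, takes values in $[0,4]$, and satisfies
\[
\varphi(\xi)=1+\xi^2/2\ \text{ on }[0,2],\qquad0\le\varphi'(\xi)\le\xi\ \text{ on }[0,3],\qquad\varphi'(3)=0 .
\]
The function $\psi$ is nonzero, is supported in $[1,2]$, and satisfies $|\psi|,|\psi'|\le1/4$. For large $T$, put $\xi=T(|\theta|-T)$ and
\[
h_{\rm e}(\theta)=T^{-3}\varphi(\xi),\qquad h_{\rm o}(\theta)=\operatorname{sgn}(\theta)\,T^{-3}\psi(\xi),\qquad\tilde h=h_{\rm e}+h_{\rm o}.
\]
We have $|\tilde h^{(j)}|\lesssim T^{j-3}$ for $j\le3$, and $|\theta|\le2T$ on the support. So Assumption~\ref{as:act} holds with an absolute constant $G$. The data are $(x_1,y_1)=(1,1)$ and $(x_2,y_2)=(-1,0)$.

Let $\gamma=\PP_{p_0}(\xi\in[-1,4])\asymp e^{-T^2/2}/T$. On $[-1,4]$ the density of $\xi$ is $\asymp\gamma$. By parity, $\Hb/n$ has eigenvectors $(1,\pm1)$ with eigenvalues $\EE_{p_0}[h_{\rm e}^2+(h_{\rm e}')^2]$ and $\EE_{p_0}[h_{\rm o}^2+(h_{\rm o}')^2]$. Therefore $\lambda_0^2\asymp\gamma T^{-4}$ and $\log(1/\lambda_0)\asymp T^2$. Define
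\[
s_1=\frac{T^3}{200\,\alpha\gamma}\asymp N .
\]
By the hypothesis $N\ge C$, we may assume that $s_1$ exceeds any given absolute constant.

First let $\lambda=0$. Put $f_{\rm e}=\alpha\EE_{p_t}[uh_{\rm e}]$, $f_{\rm o}=\alpha\EE_{p_t}[uh_{\rm o}]$, $a=\frac12-f_{\rm e}$ and $b=\frac12-f_{\rm o}$. Then $L_t=a^2+b^2$, and each neuron obeys
\begin{equation}\label{eq:neuron}
\frac{du}{dt}=2\alpha T^{-3}\big(a\varphi(\xi)\pm b\psi(\xi)\big),\qquad
\frac{d\xi}{dt}=2\alpha T^{-1}u\big(a\varphi'(\xi)\pm b\psi'(\xi)\big),
\end{equation}
where $\pm$ is the sign of $\theta$. Neurons with $\xi\notin(-1,4)$ are at rest and contribute nothing. No neuron crosses $\xi\in\{-1,0,3,4\}$, since $d\xi/dt$ vanishes there. The loss is nonincreasing, so $|a|,|b|\le1$ and $|du/dt|\le10\alpha T^{-3}$.

\noindent\textbf{Step 2: The sweep.} Let $s(t)=2\alpha T^{-3}\int_0^ta$. As long as $a,b\in[1/3,2/3]$ and $s\le s_1$, we can use $s$ as the time variable, and $|du/ds|\le5$. During this period
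\[
|f_{\rm e}|,\,|f_{\rm o}|\le4\alpha T^{-3}\gamma(1+5s_1)\le1/8 .
\]
By continuity, $a,b\in[3/8,5/8]$ until $s$ reaches $s_1$, which happens at a finite time $t_0$.

Call a neuron \emph{exceptional} if $\xi_0\in(0,3)$ and either $\xi_0<e^{-s_1^2/64}$ or $u_0<-s_1/8$. Consider a neuron with $\xi_0\in(0,3)$ that is not exceptional. Up to time $t_0$ we have $0<b/a\le2$, so $du/ds\ge1/2$ and $u\ge s/2-s_1/8$. Moreover
\[
\frac{d\log\xi}{ds}=T^2u\,\zeta,\qquad\zeta=\frac{\varphi'(\xi)\pm(b/a)\psi'(\xi)}{\xi}\in[0,3/2],
\]
and $\zeta\ge1/2$ when $\xi\le2$. On $[0,s_1/4]$, $\log\xi$ therefore drops by at most $3T^2s_1^2/128$. On $[s_1/4,s_1]$, $\xi$ is nondecreasing, and if it stays at most $2$ then $\log\xi$ gains at least $9T^2s_1^2/128$. In that case $\log\xi\ge s_1^2/32>\log2$ at $s=s_1$, a contradiction. Hence this neuron has $\xi\in(2,3)$ and $u>0$ at time $t_0$.

\noindent\textbf{Step 3: The sweep is not undone.} By Gaussian tail bounds, the expectation of $1+|u_0|$ over the exceptional set is at most $C\gamma e^{-s_1^2/128}$. At time $t$, the exceptional neurons therefore contribute at most
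\[
C\alpha T^{-3}\gamma e^{-s_1^2/128}(1+\alpha T^{-3}t)\le Ce^{-s_1^2/128}(1+\alpha^2\lambda_0^2t)
\]
in absolute value to $f_{\rm e}$ and to $f_{\rm o}$. For large $s_1$, this is at most $1/8$ for all $t\le t^\dagger:=\alpha^{-2}\lambda_0^{-2}e^{s_1^2/256}$.

Let $\Psi$ be the flow of the autonomous system $du/ds=\varphi(\xi)$, $d\xi/ds=T^2u\varphi'(\xi)$. Start it from the state at time $t_0$ of any neuron that is not exceptional. The forward orbit never meets $\{1\le\xi\le2\}$. Indeed, either it stays outside $\{0<\xi<3\}$, or $u$ stays positive and $\xi>2$ is nondecreasing. By uniqueness for \eqref{eq:neuron}, as long as $s$ has remained at least $s_1$, the state of this neuron at time $t\ge t_0$ is the image under $\Psi_{s(t)-s_1}$ of its state at $t_0$.

We have $s'(t_0)>0$. Suppose that $s$ first returns to $s_1$ at some time $t\in(t_0,t^\dagger]$. Then all neurons except the exceptional ones are back at their states at $t_0$. So $f_{\rm e}(t)\le3/8$ and $s'(t)>0$, which is impossible at a first return from above.

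Thus on $[t_0,t^\dagger]$ only exceptional neurons contribute to $f_{\rm o}$. With Step 2, this gives $L_t\ge b^2\ge9/64$ on $[0,t^\dagger]$. By the continuity in Lemma~\ref{lem:calc}, $L_t\ge1/8$ on the same interval for all sufficiently small $\lambda$. \qed

\subsection{Proof of Part (b)}

Fix a smooth nonzero function $\chi_1:\RR\to[0,1]$ supported in $[-1,1]$. For large $k$, put $\nu=k^{-3}$ and
\[
h_1(\theta)=\nu\sin(k\theta)\chi_1(\theta).
\]
Take $\tilde h=h_1$ and $x_1=y_1=1$. Assumption~\ref{as:act} holds with an absolute constant $G$. We have $|h_1|\le\nu$, $\mu_0\asymp\nu$ and $\lambda_0\asymp k^{-2}$, so $M\asymp(\alpha\nu)^{-2}$.

If $L(p)\le1/4$, then \eqref{eq:gauss} gives $1/2\le f(p,1)\le\alpha\nu\sqrt{2D(p)}$, so $D(p)\gtrsim M$.

Since $L_t\le Q_t\le1$, Lemma~\ref{lem:gibbs} applies at almost all times with $\delta=2G\alpha/\lambda$. Hence $Q_t\to Q(p^*)$, and $L_t\to L(p^*)$ by \eqref{eq:gap}. The description of $p^*$ in the proof of that lemma gives $f(p^*,1)=-\alpha\beta^*\|h_1\|_{p^*}^2$ and $f(p^*,1)-1=\alpha\rho\beta^*$. Therefore
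\[
\sqrt{L(p^*)}=\frac\rho{\rho+\|h_1\|_{p^*}^2}\ge\frac\rho{\rho+\nu^2}\gtrsim\min\{1,\lambda M\},
\]
as claimed. \qed

\subsection{Proof of Part (c)}

We add to $h_1$ a strong feature in the far tail. Using it lowers the objective, but neurons can reach it only by diffusion.

Fix a smooth $\chi_2:\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Take $x_1=1$, $y_1=y$, and
\[
N=\frac y{\alpha\nu^2},\qquad T=\frac N{36},\qquad\tilde h(\theta)=h_1(\theta)+\chi_2(\theta/T).
\]
By the hypothesis on $\alpha$, we may assume that $T^2/\log k$ exceeds any given absolute constant. Assumption~\ref{as:act} holds with an absolute constant $G$. The new term adds at most $Ce^{-T^2/2}$ to $\mu_0^2$ and $\lambda_0^2$, and $\rho\le\nu^2$. So $\mu\asymp\mu_0\asymp\nu$ and $\lambda_0\asymp k^{-2}$. Since $B=y/\mu$, we have $\varepsilon\asymp N$ and $B^2/\alpha^2\asymp\nu^2N^2$.

\noindent\textbf{Step 1: An upper bound on $Q(p^*)$.} Under $q_1$, let $\theta$ be a standard Gaussian conditioned on $\theta\ge2T$, and let $u\sim N(T,1)$ independently. For large $T$ we have $D(q_1)\le3T^2$. Put $\gamma=y/(\alpha T)=36\nu^2\le1$. The mixture $(1-\gamma)p_0+\gamma q_1$ has zero loss. By convexity of $D$,
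\[
Q(p^*)\le3\lambda\gamma T^2=\lambda\nu^2N^2/12 .
\]

\noindent\textbf{Step 2: A lower bound on $Q_t$.} Let $\Phi(\theta)=\chi_2(\theta)e^{\theta^2/4}$. For $\theta\ge2$ we have $\Phi''-\theta\Phi'=(1/2-\theta^2/4)\Phi\le0$, so $\Phi''-\theta\Phi'\le C$ everywhere. On $(-\infty,T]$ we have $\Phi'\tilde h'=0$, so the loss gradient does not affect $\Phi(\theta_t)$ there. Also $\EE_{p_0}[\Phi]\le\sqrt2$. Apply It\^o's formula, stopped at the first time that $\theta_t\ge T$. Markov's inequality then gives
\[
\PP(\theta_t\ge T)\le(\sqrt2+C\lambda t)\,e^{-T^2/4}\le\nu^2\qquad\text{for }t\le\lambda^{-1}e^{T^2/8}.
\]
At these times $\|\tilde h\|_{p_t}^2\le2\nu^2$, so \eqref{eq:gauss} gives $f(p_t,1)^2\le4\alpha^2\nu^2D_t$. Consequently
\[
Q_t\ge\min_{f\in\RR}\Big\{(f-y)^2+\frac\rho{2\nu^2}f^2\Big\}=\frac{\rho y^2}{\rho+2\nu^2}\ge\frac{\rho y^2}{3\nu^2}=\frac{\lambda\nu^2N^2}6 .
\]
Subtracting the bound of Step 1 gives $Q_t-Q(p^*)\ge\lambda\nu^2N^2/12\gtrsim\lambda B^2/\alpha^2$. Since $T\asymp\varepsilon$, this proves (c). \qed

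\end{document}
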